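# Monotonicity and Regularity for Minimizers of Metric Double Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the singularities of reconstructions obtained by regularization with metric double integrals of order $s$ and exponent $p$ on $N$-dimensional domains. For $N-2<sp<N$ we prove a monotonicity formula that holds for every $p\ge1$ and every continuous metric on a compact set of vectors. It comes from an average of second variations and implies that all tangent maps are homogeneous. For a closed manifold with its geodesic distance and $p>1$, we deduce that planar reconstructions are Hölder continuous away from isolated points. In a compact subdomain there are at most $C(1+\alpha^{-2/(sp)})$ such points, whatever the noise, where $\alpha$ is the regularization parameter. This order is attained for $1<sp<2$. For $sp<1$ the restriction on the dimension is sharp: in every dimension $N\ge3$ we construct minimizers without a homogeneous tangent map.

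## 1. Introduction

Images with values in a nonlinear set can have both edges and point singularities, for instance:

- *InSAR phases* take values in $\mathbb S^1$. Their vortices, called residues, obstruct phase unwrapping.
- The *hue* of a color image takes values in $\mathbb S^1$ and jumps across the boundaries of objects.
- *Orientation fields* take values in $\mathbb S^2$ or $SO(3)$ and have topological defects.

Ciak, Melching and Scherzer [7] proposed to reconstruct such a function $w:\Omega\subset\mathbb R^N\to K$ by minimizing

$$
\mathcal F(w)=\mathcal D(w)+\alpha\iint_{\Omega\times\Omega}\frac{d^p(w(x),w(y))}{|x-y|^{N+sp}}\,\rho(x-y)\,dx\,dy. \tag{1.1}
$$

Here $\mathcal D$ is the fidelity term, $d$ is a metric on $K$, $\alpha>0$ is the regularization parameter, and $\rho$ is a mollifier or the constant $1$.

They proved existence, stability and convergence of minimizers. The structure of the minimizers was studied only numerically, with attention to edges and to the representation of $w$ by a phase. Finite energy says little about it: for $sp<N$ it allows a dense set of discontinuities, and for $sp<1$ it allows edges. The aim of this paper is to determine which singularities survive minimization.

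**Regularity for local and for quadratic energies.** The classical theory of Schoen and Uhlenbeck [20], Hardt and Lin [12] and Luckhaus [15] obtains its sharp bounds on singular sets from a monotonicity formula. For double integrals such a formula is available when $d^p$ is a squared Euclidean distance, through the Caffarelli–Silvestre extension [5]. It has been used for sets [4], partitions [10] and maps [17, 18]. The closest result is due to Millot, Pegon and Schikorra [17]: for $p=2$ and a sphere with its Euclidean distance, planar minimizers have locally finite singular sets.

**Regularity for other exponents and metrics.** For the Euclidean distance and general $p$, the critical case $sp=N$ is treated in [13, 16]. Vincent [21] proves Hölder continuity outside a set of dimension less than $N-sp$, when $sp$ is close to $N$ and the target is sufficiently connected. That paper poses the problem of finding a monotonicity formula for $p\ne2$. The geodesic distance used in [7] is an obstacle even for $p=2$ and $K=\mathbb S^1$: its square is neither differentiable nor a squared Hilbert distance.

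**Contents and results.** Let $N-2<sp<N$. For planar images this is the whole subcritical range.

1. For all metrics and all $p\ge1$ there is a monotonicity formula (Theorem 3.4), and every tangent map of a minimizer of (1.1) is $0$-homogeneous (Theorem 3.5).
2. For closed manifolds and $p>1$, the singular set has dimension at most $N-\lfloor sp\rfloor-1$. For $N=2$ and the geodesic distance it is locally finite, even when $sp<1$. Thus these reconstructions have no edges (Theorem 5.4).
3. In the latter case a compact subdomain contains at most $C(1+\alpha^{-2/(sp)})$ singular points, uniformly in the data. The exponent is optimal for $1<sp<2$ (Example 6.1).
4. For each value of $sp$ in $(0,1)$, homogeneity of tangent maps fails in every dimension $N\ge3$ (Theorem 6.4).

The main new ingredient is an explicit family of radial deformations whose averaged second variation is, up to a first variation, a derivative with respect to scale. This is an identity between kernels, so the metric plays no role in it.

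Several auxiliary ideas are borrowed. Averaging second variations goes back to Lawson and Simons [14]. The gluing construction adapts [15], with random translations as in [2, 3]. Lemma 4.3 follows [11], and Lemma 5.1 uses the translation argument of [19]. Counting singular points goes back to [1], and we count by scales as in [6]. Lemma 6.2 averages over projections in the spirit of [8].

## 2. Setting

**Assumption 2.1.** Except for the range of $N$ in Section 6.2, we assume throughout:

- $N\ge2$, $p\ge1$, $0<s<1$, and $\sigma:=sp$ satisfies $N-2<\sigma<N$. We put
$$\gamma=N-\sigma,\qquad \beta=(N+\sigma)/2,\qquad k(h)=|h|^{-N-\sigma}.$$
Thus $0<\gamma<2$ and $\beta>1$.
- $\Omega$ is bounded and open, and $K\subset\mathbb R^M$ is compact. The metric $d$ is continuous on $K\times K$, and $|a-b|\le d(a,b)$.
- $\rho\ge0$ is bounded, even and continuous, $\rho(0)>0$, and $\int|\rho-\rho(0)|\,k<\infty$.
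- $\mathcal D:W^{s,p}(\Omega,K)\to\mathbb R$ satisfies $|\mathcal D(w)-\mathcal D(z)|\le\Lambda_0|\{w\ne z\}|$.

Constants $C,c>0$ may depend on $N,s,p,K,d,\rho,\Lambda_0$.

**Example 2.2.** The condition on $\rho$ holds for $\rho\equiv1$. If $\sigma<2$, it holds for every smooth radial mollifier with $\rho(0)>0$. The denoising and inpainting terms $\int_{\Omega\setminus D}d^q(w,v)$ are admissible with $\Lambda_0=(\operatorname{diam}K)^q$, for all measurable data $v$ with values in $K$. So is $\|Fw-v\|_{L^q}^q$, $q\ge1$, if $v$ is bounded and $F$ is linear and bounded on $L^1$ and on $L^\infty$.

**Definition 2.3.** For a Borel map $w:\mathbb R^N\to K$ let

$$
d\mu_w=d^p(w(x),w(y))\,k(x-y)\,dx\,dy,\qquad e_w(x)=\int d^p(w(x),w(y))\,k(x-y)\,dy,
$$
$$
E_w(x,r)=r^{-\gamma}\int_{B_r(x)}e_w,\qquad \mathcal R(w;U)=\mu_w\{x\in U\text{ or }y\in U\}.
$$

We call $w$ *$\Lambda$-minimal* in a bounded open set $U$ if $\mathcal R(w;U)$ is finite and

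$$\mathcal R(w;U)\le\mathcal R(z;U)+\Lambda|\{w\ne z\}|$$

for all $z:\mathbb R^N\to K$ with $z=w$ outside $U$. An *entire minimizer* is $0$-minimal in every ball. For $\Lambda\ge1$, the class $\mathcal A(\Lambda)$ consists of the maps that are $\Lambda$-minimal in $B_1$ and satisfy $E_w(0,R)\le\Lambda$ for $R\ge1$. A *tangent map* at $x_0$ is an $L^p_{\rm loc}$ limit of $w(x_0+r_j\,\cdot)$ with $r_j\to0$.

If $w$ is $\Lambda$-minimal in $U$, then $w_R:=w(R\,\cdot)$ is $\Lambda R^\sigma$-minimal in $U/R$. If $w\in\mathcal A(\Lambda)$ and $|x|\le1/2$, then $w(x+\cdot/2)\in\mathcal A(C\Lambda)$.

Let $O_w(x,t)$ be the mean of $d^p(w(x),w(\cdot))$ over $B_t(x)$. The triangle inequality and Fubini's theorem give

$$
\begin{gathered}
d^p(w(x),w(y))\le C\big(O_w(x,2t)+O_w(y,2t)\big)\quad\text{if }|x-y|\le t,\\
O_w(x,t)\le Ct^\sigma e_w(x),\qquad \int_0^\infty O_w(x,t)\,\frac{dt}{t^{1+\sigma}}=Ce_w(x).
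\end{gathered}\tag{2.1}
$$

**Lemma 2.4.** *Let $w$ minimize $\mathcal F$, let $B_{6r}(x_0)\subset\Omega$ with $r^\sigma\le\min(1,\alpha)$, and put $u=w(x_0+r\,\cdot)$. There is $\tilde u:\mathbb R^N\to K$ that equals $u$ on $B_2$, is $C$-minimal in $B_1$, and satisfies*
$$\mu_{\tilde u}(\mathbb R^{2N})\le C\big(1+\mu_u(B_6\times B_6)\big)<\infty.$$

*Proof.* Comparison with a constant and the condition on $\rho$ show that the right side is finite. Let $\Phi(x)=\chi(x)x$, where $\chi$ is a smooth cutoff equal to $1$ on $B_3$ and supported in $B_4$. For $a\in B_1$ define $\tilde u(a+x)=u(a+\Phi(x))$.

Only pairs $(x,y)$ with a point in $B_4$ contribute to the energy. Those with $|x-y|\ge c$ contribute at most $C$. For the others, apply (2.1) with $t=C|x-y|\le1/2$ and integrate in $a$. This gives the bound
$$C\int_{B_5}\int_0^1O_u(x,t)\,t^{-1-\sigma}\,dt\,dx\le C\mu_u(B_6\times B_6).$$
So some $a$ gives the energy estimate.

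When $w$ is compared with a map $z$, dropping $\mathcal D/\alpha$ and replacing $\rho$ by $\rho(0)$ costs at most $C(1+1/\alpha)|\{w\ne z\}|$. Rescaling multiplies this constant by $r^\sigma$. Finally, pairs in $B_1\times B_2^c$ change a difference of energies by at most $C$ times the measure of the modified set. ∎

## 3. Monotonicity

Write $x=e^t\theta$ and $y=e^{t'}\theta'$ with $\theta,\theta'\in\mathbb S^{N-1}$. For a function $\xi$ we abbreviate $\xi=\xi(x)$, $\xi'=\xi(y)$ and $\dot\xi=x\cdot\nabla\xi$. Then

$$k(x-y)\,dx\,dy=m\,dt\,dt'\,d\theta\,d\theta',\qquad m=|x|^N|y|^N|x-y|^{-2\beta}.$$

Put $A(x)=(1+|x|^2)^{-1}$ and $\mathsf e(R)=\int(A+A')\,d\mu_{w_R}$. Since $\gamma<2$, summation over dyadic annuli gives

$$E_w(0,R)\le\mathsf e(R)\le C\sup_{r\ge R}E_w(0,r). \tag{3.1}$$

### 3.1. Radial variations

For $\xi\in C_c^\infty(\mathbb R^N)$ and small $\varepsilon$, the map $\Phi_\varepsilon(x)=e^{\varepsilon\xi(x)}x$ is a diffeomorphism. Passing from $w$ to $w\circ\Phi_\varepsilon^{-1}$ changes the energy by $\int(J_\varepsilon-1)\,d\mu_w$, where

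$$
\begin{aligned}
J_\varepsilon&=(1+\varepsilon\dot\xi)(1+\varepsilon\dot\xi')\,\frac{m(t+\varepsilon\xi,t'+\varepsilon\xi')}{m(t,t')}\\
&=(1+\varepsilon\dot\xi)(1+\varepsilon\dot\xi')\,e^{\varepsilon(N\xi'-\sigma\xi)}\left(\frac{|x-y+(1-e^{\varepsilon(\xi'-\xi)})y|}{|x-y|}\right)^{-2\beta}.
\end{aligned}
$$

The first expression gives $J_\varepsilon=1+\varepsilon a_\xi+\varepsilon^2b_\xi+O(\varepsilon^3)$, where, off the diagonal,

$$
a_\xi m=\partial_t(\xi m)+\partial_{t'}(\xi'm),\qquad
b_\xi m=\partial_t\partial_{t'}(\xi\xi'm)+\tfrac12\partial_t(\xi^2\partial_tm)+\tfrac12\partial_{t'}(\xi'^2\partial_{t'}m). \tag{3.2}
$$

The second expression shows that $a_\xi$ is a linear form and $b_\xi$ a quadratic form, with bounded coefficients, in

$$\xi,\quad\xi',\quad\dot\xi,\quad\dot\xi',\quad(\xi-\xi')|y|/|x-y|.$$

Suppose that $|\xi|+|x||\nabla\xi|\le\omega:=(L+|x|)^{-j}$ with $L\ge1$ and $j\in\{1,2\}$. Then these five quantities are bounded by $C(\omega+\omega')$; for the last one, distinguish whether $|x-y|\le|y|/2$. Likewise $|\partial_\varepsilon^nJ_\varepsilon|\le C(\omega+\omega')^n$ for $1\le n\le3$ and $|\varepsilon|\le c$.

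We define
$$
\|\xi\|_j=\sup_x\,(1+|x|)^j(|\xi|+|x||\nabla\xi|),\qquad \mathsf a_R(\xi)=\int a_\xi\,d\mu_{w_R},\qquad \mathsf q_R(\xi)=\int b_\xi\,d\mu_{w_R}.
$$
If $\mathsf e(R)<\infty$, these integrals converge for smooth $\xi$ with $\|\xi\|_2<\infty$ and $\|\xi\|_1<\infty$, respectively.

**Lemma 3.1.** *There are $\kappa,R_0>0$ with the following property. If $w\in\mathcal A(\Lambda)$ and $M(R):=\Lambda+\sup_{r\ge R}\mathsf e(r)$, then for $R\le R_0$*

$$\mathsf q_R(\xi)\ge-CR^\kappa M(R)\|\xi\|_1^2,\qquad|\mathsf a_R(\xi)|\le CR^\kappa M(R)\|\xi\|_2.$$

*For an entire minimizer with $\mathsf e(1)<\infty$ we have $\mathsf q_R\ge0$ and $\mathsf a_R=0$ for all $R$.*

*Proof.* Normalize the relevant norm to $1$. Let $\xi_0=\chi(\cdot/L)\xi$, where $\chi$ is a cutoff equal to $1$ on $B_1$ and supported in $B_2$. The preceding bounds apply to $\xi-\xi_0$ with the weight $C(L+|x|)^{-j}$, and

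$$\int(L+|x|)^{-2}\,d\mu_{w_R}\le L^{\gamma-2}\mathsf e(LR).$$

By the Cauchy–Schwarz inequality, replacing $\xi$ by $\xi_0$ changes $\mathsf q_R$, respectively $\mathsf a_R$, by at most $CL^{(\gamma-2)/2}M(R)$.

If $2L\le1/R$, we may compare $w_R$ with its deformations by $\pm\varepsilon\xi_0$. This gives
$$-\mathsf q_R(\xi_0),\ |\mathsf a_R(\xi_0)|\ \le\ C\big(\varepsilon+\varepsilon^{-2}R^\sigma L^N\big)M(R).$$
Choose $L=R^{-a}$ and $\varepsilon=cR^a$ with $a=\sigma/(N+3)$, and put $\kappa=a(2-\gamma)/2$.

For an entire minimizer let first $\varepsilon\to0$ and then $L\to\infty$, using dominated convergence. ∎

### 3.2. The averaged second variation

Let $\pi(x)=(x,1)/(1+|x|^2)\in\mathbb R^{N+1}$. Then
$$\pi(x)\cdot\pi(y)=(1+x\cdot y)AA',\qquad|\pi(x)-\pi(y)|^2=|x-y|^2AA'.$$
Define

$$
\Gamma(x,y)=\pi(x)\cdot\pi(y)\int_0^\infty\frac{\beta(1+\lambda)^{-\beta-1}}{1+\lambda|\pi(x)-\pi(y)|^2}\,d\lambda. \tag{3.3}
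$$

Note that $\Gamma(x,x)=A$ and $|\Gamma|\le(A+A')/2$.

**Lemma 3.2.** *There are a finite measure $P$ and a family of smooth functions $\xi_\iota$ such that*

$$\int\xi_\iota(x)\xi_\iota(y)\,dP(\iota)=\Gamma(x,y),\qquad\int\|\xi_\iota\|_1^2\,dP<\infty.$$

*Every $\xi\in C_c^\infty(\mathbb R^N)$ can be written as $\xi=\int h(\iota)\xi_\iota\,dP$ with $h\in L^2(P)$.*

*Proof.* Take three independent random variables: $\lambda$ with density $\beta(1+\lambda)^{-\beta-1}$, a standard exponential $\tau$, and a standard Gaussian vector $Z\in\mathbb R^{N+1}$. Then $\zeta=\sqrt{2\lambda\tau}\,Z$ is symmetric, and
$$\mathbb E\cos(\zeta\cdot z)=\mathbb E(1+\lambda|z|^2)^{-1}.$$
Moreover $\mathbb E|\zeta|^2<\infty$ because $\beta>1$. Put $\operatorname{cas}=\cos+\sin$ and

$$\xi_{j,\zeta}=\pi_j\operatorname{cas}(\zeta\cdot\pi),\qquad 1\le j\le N+1.$$

Let $P$ be counting measure in $j$ times the law of $\zeta$. The first identity follows from $\operatorname{cas}u\operatorname{cas}v=\cos(u-v)+\sin(u+v)$. Also $\|\xi_{j,\zeta}\|_1\le C(1+|\zeta|)$.

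Since $\pi$ is an embedding, $\xi=\pi_{N+1}\,F\circ\pi$ for some $F\in C_c^\infty(\mathbb R^{N+1})$. By Fourier inversion, $F(z)=\int\tilde F(\zeta)\operatorname{cas}(\zeta\cdot z)\,d\zeta$ with a Schwartz function $\tilde F$. The density of $\zeta$ is bounded below by a multiple of a power of $1+|\zeta|$, as one sees by restricting to $\tau\approx1$ and $\lambda\approx1+|\zeta|^2$. For $j=N+1$ let $h$ be $\tilde F$ divided by this density, and otherwise let $h=0$. ∎

The monotone quantity is

$$
\boxed{\ \Theta_w(R)=\sigma\,\mathsf e(R)-R\,\frac{d}{dR}\mathsf f(R),\qquad \mathsf f(R)=\int(A+A'-\Gamma)\,d\mu_{w_R}.\ }
$$

Observe that $\mathsf e/2\le\mathsf f\le3\mathsf e/2$.

**Proposition 3.3.** *Let $w$ be any map with $\mathsf e(1)<\infty$, and let $\eta=(2N+\gamma)A+\dot A$. Then $\Theta_w$ is continuously differentiable, $|\Theta_w|\le C\mathsf e$, and*

$$R\,\frac{d}{dR}\Theta_w(R)=4\int\mathsf q_R(\xi_\iota)\,dP-\mathsf a_R(\eta). \tag{3.4}$$

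*Proof.* Put $S=\partial_t+\partial_{t'}$, $T=\partial_t-\partial_{t'}$ and $\delta=|x-y|^2$. Then
$$Sm=\gamma m,\qquad Tm=-2\beta\,\frac{|x|^2-|y|^2}{\delta}\,m.$$
The substitution $\nu=(1+\lambda)\delta$ in (3.3) gives

$$\Gamma m=|x|^N|y|^N(1+x\cdot y)\int_\delta^\infty\frac{\beta\,\nu^{-\beta-1}\,d\nu}{1+2x\cdot y+|x|^2|y|^2+\nu}.$$

The operator $T$ annihilates $|x||y|$ and $x\cdot y$, so it acts only on the lower limit of integration. Hence $T(\Gamma m)=(1+x\cdot y)AA'\,Tm$. Now
$$2(1+x\cdot y)AA'=A+A'-\delta AA',\qquad(|x|^2-|y|^2)AA'=A'-A.$$
With $U_\pm=(A\pm A')m$ we obtain

$$2T(\Gamma m)=(A+A')Tm-2\beta U_-. \tag{3.5}$$

Let $\bar b=\int b_{\xi_\iota}dP$. By (3.2), Lemma 3.2 and (3.5),

$$
\begin{aligned}
8\bar bm&=2(S^2-T^2)(\Gamma m)+S\big[\gamma U_++(A-A')Tm\big]+T\big[\gamma U_-+(A+A')Tm\big]\\
&=2S^2(\Gamma m)+S\big[\gamma U_++(A-A')Tm\big]+2N\,TU_-.
\end{aligned}
$$

Insert the identities
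$$(A-A')Tm=TU_--(S-\gamma)U_+,\qquad TU_-=2a_Am-SU_+,\qquad S(a_Am)=a_{\gamma A+\dot A}\,m.$$
The result is

$$4\bar bm=-S^2(U_+-\Gamma m)-\sigma SU_++a_\eta m. \tag{3.6}$$

Differentiation of (3.3) gives $|S^j\Gamma|+|S^j(A+A')|\le C(A+A')$ for $j\le2$. For $W=\Gamma$ and $W=A+A'$ we may therefore differentiate $\int W\,d\mu_{w_R}$ twice under the integral, after moving the dilation onto the weight. The operator $R\frac d{dR}$ replaces $Wm$ by $-S(Wm)$. This proves $|\Theta_w|\le C\mathsf e$. Integrating (3.6) against $d^p(w_R(x),w_R(y))$ gives (3.4). ∎

### 3.3. The monotonicity formula and tangent maps

**Theorem 3.4.**

1. *If $w$ is an entire minimizer with $\mathsf e(1)<\infty$, then $\Theta_w$ is nondecreasing.*
2. *If $w\in\mathcal A(\Lambda)$, then $\mathsf e(R)+|\Theta_w(R)|\le C\Lambda$ for all $R>0$, and $\Theta_w(R)+C\Lambda R^\kappa$ is nondecreasing on $(0,R_0]$.*

*Proof.* The first part follows from Lemma 3.1 and (3.4). In the second case they give $R\frac{d}{dR}\Theta_w\ge-CR^\kappa M(R)$, so it remains to bound $M$.

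For $R\le r\le R_1\le R_0$, integration gives
$$\Theta_w(r)\le CM(R_1)+CR_1^\kappa M(R).$$
If the maximum of $\mathsf f$ on $[R,R_1]$ is attained at $r<R_1$, the derivative of $\mathsf f$ is nonpositive there. Then $\sigma\mathsf e(r)\le\Theta_w(r)$. Since $\mathsf e$ and $\mathsf f$ are comparable, in either case
$$M(R)\le CM(R_1)+CR_1^\kappa M(R).$$
Fix $R_1$ so small that the last term can be absorbed. By (3.1), $M(R_1)\le C\Lambda$. ∎

**Theorem 3.5.** *Let $w_j\in\mathcal A(\Lambda)$ and $r_j\to0$, and suppose that $\Theta_{w_j}(2r_j)-\Theta_{w_j}(r_j)\to0$. Then the maps $w_j(r_j\,\cdot)$ are precompact in $L^p_{\rm loc}$, and every limit $\varphi$ is $0$-homogeneous.*

*In particular, a minimizer of $\mathcal F$ has tangent maps at every point of $\Omega$, and all of them are $0$-homogeneous.*

*Proof.* Precompactness follows from Theorem 3.4, (3.1) and the compact embedding of $W^{s,p}$ into $L^p$ on balls.

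Let $0\ne\xi\in C_c^\infty(\mathbb R^N)$, scaled so that $\int h^2dP=1$ in Lemma 3.2. Expanding the quadratic form gives

$$\int\mathsf q_R(\xi_\iota)\,dP=\mathsf q_R(\xi)+\int\mathsf q_R\big(\xi_\iota-h(\iota)\xi\big)\,dP.$$

Lemma 3.1 and (3.4), applied to $w_j$, therefore yield
$$-C_{\xi}\Lambda R^\kappa\le\mathsf q_R(\xi)\le\tfrac14R\tfrac{d}{dR}\Theta_{w_j}+C_{\xi}\Lambda R^\kappa.$$
Hence $\int_{r_j}^{2r_j}|\mathsf q_R(\xi)|\,dR/R\to0$.

Apply this to $\xi_1\pm\xi_2$, where $\xi_1,\xi_2$ have disjoint compact supports in $\mathbb R^N\setminus\{0\}$. By (3.2), the difference of the two quadratic forms is a fixed multiple of
$$\int d^p(w_j(Rx),w_j(Ry))\,\partial_t\partial_{t'}(\xi_1\xi_2'm)\,dt\,dt'\,d\theta\,d\theta'.$$
For $R=\lambda r_j$ this converges to the same expression for $\varphi_\lambda$. The limit is continuous in $\lambda$, so it vanishes on $[1,2]$.

It follows that $D=d^p(\varphi(x),\varphi(y))$ satisfies $\partial_t\partial_{t'}D=0$ in distributions on $\{\theta\ne\theta'\}$. Thus, for almost all values of the variables,

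$$D(t,\theta;t',\theta')+D(u,\theta;u',\theta')=D(t,\theta;u',\theta')+D(u,\theta;t',\theta').$$

Average in $(t',u',\theta')$ over shrinking neighborhoods of $(t,u,\theta)$. At Lebesgue points the left side tends to $0$ and the right side to $2d^p(\varphi(e^t\theta),\varphi(e^u\theta))$. So $\varphi$ is homogeneous.

For a single map in $\mathcal A(\Lambda)$, $\Theta$ has a finite limit at $0$ by Theorem 3.4. The last assertion now follows from Lemma 2.4. ∎

## 4. Compactness

**Assumption 4.1.** In Sections 4 and 5, $p>1$, and $K$ is a connected compact smooth submanifold without boundary. The metric $d$ is its geodesic or its Euclidean distance. We fix $0<\vartheta<2-\gamma$ and note that $2-\gamma\le\sigma$.

We also use the dilated targets $K_j=\nu_j(K-a_j)$, with $\nu_j\ge1$ and the dilated metrics $d_j$. These metrics are uniformly comparable to the Euclidean one. The nearest point projections $\Pi_j$ onto $K_j$ are uniformly Lipschitz on neighborhoods of a fixed radius $c_0$.

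Let $Q_r=(-r,r)^N$. For $r\in[1,2]$ and small $\delta$ put
$$Q'=Q_{r-\delta},\qquad Q''=Q_{r+3\delta},\qquad S^*=\{x:\big||x|_\infty-r\big|\le C_0\delta\},$$
where $C_0$ is a large dimensional constant.

**Lemma 4.2.** *The following hold with $C$ independent of $r$ and $\delta$.*

1. *Let $u_j,v_j:\mathbb R^N\to K_j$ satisfy $\int_{S^*}(e_{u_j}+e_{v_j})\le\eta$ with $\eta>0$, and $u_j-v_j\to0$ in $L^p(S^*)$. For large $j$ there is $z_j:\mathbb R^N\to K_j$ with $z_j=v_j$ in $Q'$, $z_j=u_j$ outside $Q''$, and $\int_{Q''\setminus Q'}e_{z_j}\le C\eta$.*
2. *Let $\sigma<2$ and $u:\mathbb R^N\to K$. There is $z:\mathbb R^N\to K$, constant in $Q'$ and equal to $u$ outside $Q''$, with $\int_{Q''\setminus Q'}e_z\le C\int_{S^*}e_u+C_\delta$.*

*Proof.* **Step 1: a retraction.** Divide $\partial Q_r$ by a regular grid into $(N-1)$-cubes with sides comparable to $\delta$ and standard coordinates $\hat x\in[-1,1]^{N-1}$. Let $\ell=\lfloor\sigma\rfloor$. Let $Y$ be the union of the $(\ell-1)$-dimensional faces, which is empty if $\ell=0$.

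Describe a point of the layer $r\le|x|_\infty\le r+\delta$ by the coordinates $\hat x$ of its radial projection and by $t\in[-1,1]$, affine and increasing in $|x|_\infty$. Let $h$ be the maximum of $|t|$ and the $\ell$ smallest of the numbers $|\hat x_i|$. Where $h>0$, define $\Psi$ by dividing $(\hat x,t)$ by $h$ and truncating each coordinate to $[-1,1]$.

These definitions agree on common faces. They extend continuously by $h=1$ and $\Psi=\mathrm{id}$ outside the layer. We have $|\nabla h|\le C/\delta$ and $|\nabla\Psi|\le C/h$. In each cell, $\{h<\varepsilon\}$ has relative measure at most $C\varepsilon^{\ell+1}$. Since $\sigma<\ell+1$, the means of $h^{-\sigma}$ over balls of radius $C\delta$ are bounded.

Let $\lambda=(1+t\circ\Psi)/2$ in the layer, $\lambda=0$ in $Q_r$, and $\lambda=1$ outside $Q_{r+\delta}$. Let $\Phi$ be $\Psi$ followed by the radial map that collapses the layer onto $\partial Q_r$ and stretches $Q_{r+2\delta}\setminus Q_{r+\delta}$ linearly over $Q_{r+2\delta}\setminus Q_r$. Then $\Phi=\mathrm{id}$ outside $Q_{r+2\delta}\setminus Q_r$, and $|\Phi-\mathrm{id}|\le C\delta$. Moreover

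$$
|\Phi(x)-\Phi(y)|+\delta|\lambda(x)-\lambda(y)|\le C\frac{|x-y|}{h(x)},\qquad 0<\lambda(x)<1\ \Rightarrow\ \Phi(x)\in Y. \tag{4.1}
$$

For the inequality, use the gradient bounds if $|x-y|\le c\delta h(x)$, and the bound on the displacement otherwise. For the implication, note that if $|t|<h$, then all but at most $\ell-1$ of the $\hat x_i$ are sent to $\pm1$.

**Step 2: random translations.** Let $S_0=\{r-2\delta\le|x|_\infty\le r+4\delta\}$ and $u^a(x)=u(a+\Phi(x))$. Write $\mathbb E$ for the mean over $a\in B_\delta$. We claim that

$$\mathbb E\int_{S_0}e_{u^a}\le C\int_{S^*}e_u. \tag{4.2}$$

For $x\in S_0$ and $|x-y|\le\delta$, (2.1) and (4.1) give
$$\mathbb E\,d^p(u^a(x),u^a(y))\le C\delta^{-N}\int_{B_{C\delta}(x)}O_u\Big(\xi,\frac{C|x-y|}{h(x)}\Big)\,d\xi.$$
Integration against $k(x-y)\,dy$ gives at most $Ch(x)^{-\sigma}\delta^{-N}\int_{B_{C\delta}(x)}e_u$. Now integrate in $x$ and use the bound on the means of $h^{-\sigma}$.

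For $|x-y|>\delta$, compare with $d^p(u(a+x),u(a+y))$. The errors $d^p(u^a(x),u(a+x))$ vanish outside $S_0$. By (2.1) they contribute at most $C\delta^{-\sigma}\int_{S^*}O_u(\xi,C\delta)\,d\xi\le C\int_{S^*}e_u$. This proves (4.2).

**Step 3: closeness on $Y$.** Put $i=\dim Y<\sigma$. For $f\in W^{s,p}(S^*)$, let $f_n$ be given by the means of $f$ on dyadic cubes of side $2^{-n}\le\delta$. Such a cube meets $a+Y$ for a set of $a$ of measure at most $C_\delta2^{-n(N-i)}$. Therefore
$$\mathbb E\sup_{a+Y}|f_n|^p\le C_\delta2^{ni}\|f\|_p^p,\qquad \mathbb E\sup_{a+Y}|f_{n+1}-f_n|^p\le C_\delta2^{n(i-\sigma)}|f|_{W^{s,p}}^p.$$
Summing, we obtain for $f^*=\limsup_n|f_n|$

$$\mathbb E\sup_{a+Y}(f^*)^p\le C_\delta\big(2^{ni}\|f\|_p^p+2^{n(i-\sigma)}|f|_{W^{s,p}}^p\big). \tag{4.3}$$

For $f=u_j-v_j$ the left side thus tends to $0$. By Fubini's theorem, $a+\Phi(x)$ is a Lebesgue point of $f$ for almost every $(a,x)$. Consequently, for large $j$ and at least half of all $a$, we have $|u_j^a-v_j^a|<c_0$ almost everywhere on $\{0<\lambda<1\}$.

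**Step 4: interpolation.** For these $a$ put $z_j(a+\cdot)=\Pi_j(\lambda u_j^a+(1-\lambda)v_j^a)$. By (4.1) and $\sigma<p$,
$$\int|\lambda(x)-\lambda(y)|^pk(x-y)\,dy\le C(\delta h(x))^{-\sigma}.$$
Hence
$$e_{z_j}(a+\cdot)\le C\big(e_{u_j^a}+e_{v_j^a}+(\delta h)^{-\sigma}|u_j^a-v_j^a|^p\big).$$
Integrate over $S_0$ and over the admissible $a$. The last term tends to zero, so (4.2) gives part 1.

In part 2, $Y$ is finite or empty. Fix $b\in K$. Put $z(a+x)=b$ where $\lambda=0$, and $z(a+x)=u^a(x)$ where $\lambda=1$. Elsewhere $\Phi(x)\in Y$, and we take the point with parameter $\lambda(x)$ on a shortest geodesic from $b$ to $u(a+\Phi(x))$, with one geodesic fixed for each point of $Y$.

If $|x-y|\le c\delta h(x)$, then by (4.1) $|\lambda(x)-\lambda(y)|<1$ and at most one point of $Y$ is involved. Thus for all $x,y$
$$d(z(a+x),z(a+y))\le d(u^a(x),u^a(y))+C\min\Big(1,\frac{|x-y|}{\delta h(x)}\Big),$$
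and (4.2) gives part 2. ∎

**Lemma 4.3.** *If $\sigma<2$ and $w$ is $\Lambda$-minimal in $B_1$, then $\int_{B_{1/2}}e_w\le C(1+\Lambda)$.*

*Proof.* There are $c/\delta$ disjoint choices of $S^*$ in $Q_3\setminus Q_{1/2}$. Use the one of least energy in Lemma 4.2(2). By minimality and scaling,
$$\int_{x+Q_{\varrho/2}}e_w\le C\delta\int_{x+Q_{3\varrho}}e_w+C_\delta(1+\Lambda)\qquad\text{if }x+Q_{3\varrho}\subset B_1.$$
Let $\Xi<\infty$ be the supremum of $\int_{B_r(x)}e_w$ over all balls with $B_{2r}(x)\subset B_1$. Cover such a ball $B_r(x)$ by a bounded number of cubes with $\varrho=cr$. This gives $\Xi\le C\delta\,\Xi+C_\delta(1+\Lambda)$. Choose $\delta$ small. ∎

**Proposition 4.4.** *Let either $K_j=K=:K_\infty$, or $\nu_j\to\infty$, $K\ni a_j\to a$, and $K_\infty:=T_aK$ with its Euclidean distance. Let $u_j:\mathbb R^N\to K_j$ be $\Lambda_j$-minimal in $B_{R_j}$, where $\Lambda_j\to0$ and $R_j\to\infty$. Suppose that*
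$$\sup_j\Big(\|u_j\|_{L^p(B_1)}+\sup_{R\ge1}R^{-\vartheta}E_{u_j}(0,R)\Big)<\infty.$$
*Then a subsequence converges in $L^p_{\rm loc}$ to an entire minimizer $u:\mathbb R^N\to K_\infty$, and $\int_Be_{u_j}\to\int_Be_u$ for every ball $B$.*

*Proof.* By (2.1) and summation over dyadic radii, $\int_{B_R}|u_j|^p\le CR^{N+\vartheta}$ for $R\ge1$. As $\vartheta<\sigma$, a subsequence converges almost everywhere and in $L^p((1+|y|)^{-N-\sigma}dy)$. The limit $u$ takes values in $K_\infty$. Along convergent pairs of points, $d_j$ converges to the metric of $K_\infty$.

Let $v:\mathbb R^N\to K_\infty$ equal $u$ outside a ball $B$, with $\mathcal R(v;B)<\infty$. After scaling, $B\subset Q_{1/2}$. In the first case let $v_j=v$. In the second, project $v$ onto the ball of radius $c\sqrt{\nu_j}$ in $T_{a_j}K$ and apply $\Pi_j$. In both cases $v_j$ is the composition of $v$ with a uniformly Lipschitz map, and $v_j\to v$ pointwise and in $L^p_{\rm loc}$.

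Given $\delta$, choose $r$ such that $\int_{S^*}(e_{u_j}+e_u+e_v)\le C\delta$ along a subsequence. Let $z_j$ be given by Lemma 4.2(1). Let $G$ be the set of pairs with one point in $Q'$ and the other in $Q'\cup(Q'')^c$. Minimality gives
$$\mu_{u_j}(G)\le\mathcal R(z_j;Q'')+o(1)\le\mu_{z_j}(G)+C\delta+o(1).$$
We have $\mu_{z_j}(G)\to\mu_v(G)$, by dominated convergence on $Q'\times Q'$ and by the weighted $L^p$ convergence on the rest of $G$. With Fatou's lemma,

$$\mu_u(G)\le\limsup_j\mu_{u_j}(G)\le\mu_v(G)+C\delta. \tag{4.4}$$

A pair outside $G$ with one point in $B$ has its other point in $S^*$. Such pairs carry energy at most $C\delta$. Therefore $\mathcal R(u;B)\le\mathcal R(v;B)+C\delta$, and $u$ is minimal.

Finally, take $v=u$ and start from a subsequence that realizes $\limsup\int_Be_{u_j}$. Combine (4.4) with Fatou's lemma on $G\setminus(B\times\mathbb R^N)$. This gives $\limsup\int_Be_{u_j}\le\int_Be_u+C\delta$. The lower bound is again Fatou's lemma. ∎

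## 5. Regularity

**Lemma 5.1.** *Let $u$ be an entire minimizer with values in a Euclidean space. If $E_u(0,R)\le CR^\vartheta$ for $R\ge1$, then $u$ is constant.*

*Proof.* Fix $h\in\mathbb R^N$ and let $u_\pm=u\circ(\mathrm{id}\pm h\chi(\cdot/R))^{-1}$, with $\chi$ as in Lemma 3.1. After a change of variables the terms of first order in $h/R$ cancel. Thus, in $B_{2R}$,
$$\mathcal R(u_+)+\mathcal R(u_-)-2\mathcal R(u)\le C|h|^2R^{-2}\int_{B_{2R}}e_u\le C|h|^2R^{\gamma+\vartheta-2}\to0.$$
By minimality $\mathcal R(u)\le\mathcal R(\frac{u_++u_-}2)$. Hence $\mathcal R(u_+)+\mathcal R(u_-)-2\mathcal R(\frac{u_++u_-}2)\to0$.

The integrand of this last expression is nonnegative, and $u_\pm=u(\cdot\mp h)$ on $B_{R/2}$. Strict convexity of $|\cdot|^p$ shows that $u(\cdot+h)-u(\cdot-h)$ is constant for each $h$. So $u$ is affine. Since $e_u$ is finite and $\sigma<p$, it is constant. ∎

We put
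$$H_w(x,r)=\sup_{R\ge r}(r/R)^\vartheta E_w(x,R),\qquad\Sigma(w)=\{x:\limsup_{r\to0}E_w(x,r)>0\}.$$

**Lemma 5.2.** *There is $\varepsilon=\varepsilon(\vartheta)>0$ with the following property. Let $w$ be $\Lambda$-minimal in $U$, with $\sup_{R\ge1}E_w(0,R)<\infty$. If*
$$B_{r_0/\varepsilon}(x)\Subset U,\qquad\Lambda r_0^\sigma\le\varepsilon^2,\qquad H_w(x,r_0)<\varepsilon,$$
*then a neighborhood of $x$ misses $\Sigma(w)$, and $w$ is of class $C^{0,\vartheta/p}$ there.*

*Proof.* We first claim that, for small $\varepsilon$, every map that is $\Lambda$-minimal in $B_{r/\varepsilon}(x)$ satisfies

$$H_w(x,r)\le\varepsilon\ \text{ and }\ \Lambda r^\sigma\le\varepsilon H_w(x,r)\quad\Longrightarrow\quad E_w(x,r)\le\tfrac12H_w(x,r). \tag{5.1}$$

Otherwise take counterexamples with $\varepsilon_j\to0$, scaled to $x=0$ and $r=1$. Put $\nu_j=H_{w_j}(0,1)^{-1/p}$. By (2.1) we can choose $a_j\in K$ such that $u_j=\nu_j(w_j-a_j)$ is bounded in $L^p(B_1)$. Proposition 4.4 gives a limit with $E_u(0,R)\le R^\vartheta$ for $R\ge1$ and $E_u(0,1)\ge1/2$. This contradicts Lemma 5.1.

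Under the hypotheses of the lemma, $E_w(x,r)<\varepsilon(r/r_0)^\vartheta$ for $r\ge r_0$. Suppose equality holds at some smaller radius, and take the largest such $r$. Then $H_w(x,r)=E_w(x,r)$. Since $\vartheta<\sigma$, the hypotheses of (5.1) hold, which is a contradiction.

So the bound holds for all $r$. It also holds for nearby centers, because $H_w(\cdot,r_0)$ is continuous. By (2.1) and Campanato's criterion, $w$ is Hölder continuous near $x$. ∎

If $x\notin\Sigma(w)$, then $H_w(x,r)\to0$. Thus $\Sigma(w)$ is relatively closed in $U$.

Now let $w_j\in\mathcal A(\Lambda)$, $r_j\to0$, and $u_j=w_j(r_j\,\cdot)\to u$. By Theorem 3.4, $E_{u_j}(x,r)\le C\Lambda$ for all $r$ and all $|x|\le1/(2r_j)$. By Proposition 4.4, $u$ is an entire minimizer with bounded $E_u$, and $H_{u_j}(x_j,r)\to H_u(x,r)$ whenever $x_j\to x$. If $x_j\in\Sigma(u_j)$, Lemma 5.2 shows that this limit is at least $\varepsilon$ for every $r$. Hence

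$$x_j\in\Sigma(u_j),\quad x_j\to x\quad\Longrightarrow\quad x\in\Sigma(u). \tag{5.2}$$

Call a nonconstant $0$-homogeneous entire minimizer with bounded $E$ a *cone*. By Theorem 3.5 and (5.2), tangent maps at points of $\Sigma$ are cones. We consider the condition

$$sp\ge N-1,\qquad\text{or}\qquad N=2\text{ and }d\text{ is the geodesic distance}. \tag{I}$$

**Lemma 5.3.** *No cone is invariant under the translations of a plane. Under (I), every cone $\varphi$ has $\Sigma(\varphi)=\{0\}$.*

*Proof.* Let $\varphi$ be invariant along a subspace of dimension $i$. Then $e_\varphi$ is a nonzero function of the other $N-i$ variables, homogeneous of degree $-\sigma$. Local integrability forces $\sigma<N-i$. This excludes $i\ge2$, and also $i=1$ if $\sigma\ge N-1$.

Let $N=2$, $\sigma<1$ and $i=1$, and let $d$ be geodesic. Then $\varphi$ takes two values $a\ne b$ on complementary half-planes. Let $g$ be a unit speed shortest geodesic from $a$ to $b$. Replace the value $a$ by $g(\varepsilon\psi(x))$, where $\psi\ge0$ is a nonzero test function in that half-plane. Pairs inside the half-plane cost $O(\varepsilon^p)$. Pairs across the line gain at least $c\varepsilon$, because $d(g(\varepsilon\psi),b)=d(a,b)-\varepsilon\psi$. As $p>1$, this contradicts minimality. So (I) excludes $i=1$.

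Finally, let $0\ne e\in\Sigma(\varphi)$. Homogeneity gives
$$\varphi(e+rx)=\varphi\big(e+r(\tau e+(1+r\tau)x)\big)$$
for every $\tau\in\mathbb R$ and small $r$. A tangent map at $e$ is therefore a cone that is invariant along $e$, and along all invariant directions of $\varphi$. Under (I) this is impossible. ∎

**Theorem 5.4.** *Let Assumptions 2.1 and 4.1 hold, and let $w$ minimize $\mathcal F$. There is a relatively closed set $\Sigma\subset\Omega$ such that*
$$w\in C^{0,\mu}_{\rm loc}(\Omega\setminus\Sigma)\qquad\text{for all }0<\mu<s-\frac{N-2}{p}.$$
*All tangent maps at points of $\Sigma$ are cones. Moreover:*

1. *$\dim_{\mathcal H}\Sigma\le N-\lfloor sp\rfloor-1$.*
2. *Under (I), $\Sigma$ is locally finite, and the tangent maps are continuous away from the origin.*
3. *If $N=2$ and (I) holds, then for every $\Omega'\Subset\Omega$*
$$\#(\Sigma\cap\Omega')\le C(\Omega',\Omega)\big(1+\alpha^{-2/(sp)}\big).$$
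*The constant depends on the fidelity term only through $\Lambda_0$.*

*Proof.* Define $\Sigma$ locally through the extensions of Lemma 2.4. By Lemma 5.2, $w$ is Hölder continuous near all other points, with every exponent $\vartheta/p<(2-\gamma)/p$. At points of $\Sigma$ the tangent maps are nonconstant. So $\Sigma$ is the set of essential discontinuities of $w$ and does not depend on the extensions.

**Part 1.** In view of part 2, it suffices to prove $\dim_{\mathcal H}\Sigma\le1$. We use Federer's argument [9], which rests on two facts. First, at $\mathcal H^q$-almost every point $x$ of a set $Z$ one has $\limsup_{r\to0}r^{-q}\mathcal H^q_\infty(Z\cap B_r(x))>0$. Second, if a compact set $Z$ contains all accumulation points of sets $Z_j\subset\bar B_1$, then $\mathcal H^q_\infty(Z)\ge\limsup\mathcal H^q_\infty(Z_j)$.

Suppose that $\mathcal H^q(\Sigma)>0$ for some $q>1$. These facts and (5.2) give a cone whose singular set has positive $\mathcal H^q$ measure. Repeating the step at a nonzero point gives such a cone that is invariant along a line. Since $q>1$, it has a singular point off that line. A tangent map there is a cone invariant along a plane, contrary to Lemma 5.3.

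**Part 2.** We prove the uniform bound

$$\#(\Sigma(u)\cap B_{1/2})\le C(\Lambda)\qquad\text{for all }u\in\mathcal A(\Lambda). \tag{5.3}$$

Every finite set $Z_i\subset\mathbb R^N$ has a subset $Z_{i+1}$ with at most a quarter of its diameter and at least a fixed fraction of its points. If $Z_1$ is large enough, then $Z_n$ still has two points. Choose $x\in Z_n$ and $y_i\in Z_i$ with $|y_i-x|\ge\frac12\operatorname{diam}Z_i$. Then $0<|y_{i+1}-x|\le\frac12|y_i-x|$.

Suppose that (5.3) fails. After recentering we obtain, for each $n$, a map $u_n\in\mathcal A(C\Lambda)$ with singular points $0,y_1,\dots,y_n$ such that $|y_1|\le2$ and $0<|y_{i+1}|\le|y_i|/2$. The intervals $[|y_i|,2|y_i|]$ with $n/2<i\le n$ do not overlap. On one of them, say $[r_n,2r_n]$, the bounded monotone function of Theorem 3.4 increases by at most $C\Lambda/n$.

Since $r_n\to0$, Theorem 3.5 applies to $u_n(r_n\,\cdot)$. By (5.2), a limit is a cone with a singular point on the unit sphere. This contradicts Lemma 5.3 and proves (5.3). Continuity of the tangent maps away from $0$ follows from Lemmas 5.2 and 5.3.

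**Part 3.** Let $x_0\in\Omega'$ and $r=\min\{1,\alpha^{1/\sigma},\operatorname{dist}(\Omega',\partial\Omega)/6\}$. Lemmas 2.4 and 4.3 bound the energy of $w(x_0+r\,\cdot)$ on $B_{1/2}\times B_{1/2}$ by $C$. Applying Lemma 2.4 again with radius $r/12$ gives a map in $\mathcal A(C)$. By (5.3), $B_{r/24}(x_0)$ contains at most $C$ points of $\Sigma$. Cover $\Omega'$ by $Cr^{-2}$ such discs. ∎

**Remark 5.5.** Consider the planar $\mathbb S^1$-valued denoising and inpainting models of [7], with $p>1$ and $sp<2$. The reconstruction has a Hölder continuous phase on every simply connected subdomain of $\Omega\setminus\Sigma$. This includes the range $1\le sp<2$, where general $W^{s,p}$ maps have no phase in $W^{s,p}$. Moreover, in the continuum model no edge of the data is reproduced as a jump, however close $p$ is to $1$.

## 6. Discussion of the Results and Examples

### 6.1. The number of vortices

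**Example 6.1.** Let $N=2$, $K=\mathbb S^1$, $1<\sigma<2$ and $\mathcal D(w)=\int_\Omega d^p(w,v)$. Let $\Omega'\Subset\Omega$ be open and nonempty. Extend $x/|x|$ from $Q_1$ by even reflections to a periodic map $V\in W^{s,p}_{\rm loc}$. Take the data $v=V(\cdot/h)$, where $\alpha=\tau h^\sigma$ and $\tau>0$ is small and fixed.

A minimizer satisfies $\mathcal F(w)\le\mathcal F(v)\le C\tau$. For small $h$, the set $\Omega'$ contains at least $ch^{-2}$ periodic copies of $Q_h$. On at least half of them, the rescaled map $\tilde w$ satisfies
$$\|\tilde w-V\|_{L^p(Q_1)}^p\le C\tau,\qquad|\tilde w|_{W^{s,p}(Q_1)}\le C,$$
with $C$ independent of $\tau$.

Suppose that $\tilde w$ is continuous in $Q_1$. The proof of (4.3) applies to $Y=\partial Q_{1/2}$, because $\dim Y=1<\sigma$. If $\tau$ is small enough, it gives $|\tilde w-V|<1$ on a small translate of $Y$. Then $\tilde w$ has degree one on that curve, which is impossible.

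Hence $\#(\Sigma\cap\Omega')\ge c\,\alpha^{-2/\sigma}$ for small $\alpha$, and the exponent in Theorem 5.4 is optimal.

### 6.2. The restriction on the dimension

Now let $N\ge3$ and $0<\sigma<1$, so that $g:=\gamma/2>1$. We construct a minimizer with an angular component $x/|x|$ and a phase that rotates with the scale. The two lemmas treat these components separately. Put $\|v\|^2=\int|v|^2|x|^{-\sigma}dx$, and let $\angle$ be the geodesic distance on $\mathbb S^{N-1}$.

**Lemma 6.2.** *If $u:\mathbb R^N\to\mathbb S^{N-1}$ equals $\theta=x/|x|$ outside a ball, then*
$$\iint\big[\angle(u,u')-\angle(\theta,\theta')\big]\,k\ \ge\ c\|u-\theta\|^2.$$

*Proof.* We may assume that the left side is finite. For $e\in\mathbb S^{N-1}$ put $f=1_{\{e\cdot u>0\}}$ and $f_0=1_{\{e\cdot x>0\}}$. The mean of $|f-f'|$ over $e$ is a constant multiple of $\angle(u,u')$. If $e\cdot(y-x)>0$, then
$$|f-f'|-|f_0-f_0'|=2f(1-f')+(f-f_0)'-(f-f_0).$$
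The last two terms cancel on integrating in $x$ with $y-x$ fixed. The left side in the lemma is thus a positive multiple of the mean over $e$ of
$$I_e=\iint_{e\cdot(y-x)>0}f(1-f')\,k.$$

Write $x=\bar x-a(x)e$ with $\bar x\perp e$, and let $Z=\{0<a<|\bar x|\}$. For $0<\lambda<1$ put
$$W(x,y)=|\bar x|^{-N-\sigma}\,1\{x\in Z,\ 2|\bar x|<|\bar y|<3|\bar x|,\ \lambda a(x)<a(y)<a(x)\}.$$
Then $W\le Ck$, and $W$ is supported in $(Z\times Z)\cap\{e\cdot(y-x)>0\}$. For $x\in Z$,

$$\int\big[W(x,y)-W(y,x)\big]dy\ \ge\ |\mathbb S^{N-2}|(1-\lambda)\frac{a(x)}{|\bar x|^{1+\sigma}}\int_2^3\Big(\varrho^{N-2}-\frac{\varrho^\sigma}{\lambda}\Big)d\varrho.$$

Since $\sigma<N-2$, the last integral is positive for $\lambda$ close to $1$. As $f$ has bounded support in $Z$,
$$I_e\ge c\iint W\,(f-f')\ge c\int_Zf\,|e\cdot\theta|\,|x|^{-\sigma}dx.$$
For fixed $x$, the mean of $1_Zf\,|e\cdot\theta|$ over $e$ is at least $c|u-\theta|^2$. ∎

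Put $X=\theta\cdot\theta'$ and $\tau=t'-t$, so that $m=e^{g(t+t')}(2\cosh\tau-2X)^{-\beta}$. For a function $F(\tau,X)$ write
$$\langle F\rangle=\int_{\mathbb R}\int_{\mathbb S^{N-1}}F\,(2\cosh\tau-2X)^{-\beta}\,d\theta'\,d\tau.$$

**Lemma 6.3.** *There is $G_0\in C^\infty[-1,1]$, vanishing near $1$, such that*
$$\langle G_0\,\tau\sinh g\tau\rangle<0\qquad\text{and}\qquad\iint G_0(X)|v-v'|^2k\ge c\|v\|^2\quad\text{whenever }\|v\|<\infty.$$

*Proof.* Expand $e^{gt}v$ by the Fourier transform in $t$ and in spherical harmonics. By the Funk–Hecke formula, the quadratic form with weight $G$ has the multiplier $2Q_\ell(\xi)$, where
$$Q_\ell(\xi)=\big\langle G\,(\cosh g\tau-P_\ell(X)\cos\xi\tau)\big\rangle.$$
Here $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. We construct smooth $G_\pm\ge0$, vanishing near $1$, with
$$\langle G_\pm\,\tau\sinh g\tau\rangle=1,\qquad\inf_{\ell,\xi}\,(Q^+_\ell-Q^-_\ell)>0.$$
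Since $Q^-$ is bounded, $G_0=G_+-(1+\eta)G_-$ then works for small $\eta>0$.

**The weight $G_-$.** Let $G_-$ concentrate at $X=-1$. There the kernel is a multiple of $\cosh(\tau/2)^{-2\beta}$. The mean of $\cosh z\tau$ with respect to it is a ratio of Euler beta integrals, namely
$$B(z)=\prod_{n\ge0}\Big(1-\frac{z^2}{(n+\beta)^2}\Big)^{-1},\qquad0\le z<\beta.$$
We have $Q_\ell^-\le\langle G_-(\cosh g\tau+1)\rangle$, and this bound tends to $(B(g)+1)/B'(g)$. The function
$$z\,\frac{B(z)+1}{B'(z)}=\Big(1+\frac1{B(z)}\Big)\Big(\sum_{n\ge0}\frac2{(n+\beta)^2-z^2}\Big)^{-1}$$
is strictly decreasing. At $z=1$ the product and the sum telescope, and its value is $\beta-1$. Since $g>1$, we can fix $G_-$ with

$$\sup_{\ell,\xi}Q_\ell^-(\xi)<\frac{\beta-1}{g}. \tag{6.1}$$

Also $\cosh g\tau-1<\frac{g\tau}2\sinh g\tau$ for $\tau\ne0$, and $1-\cos\xi\tau\le\frac{\xi^2}{2g}\tau\sinh g\tau$. Therefore

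$$Q_0^-(\xi)\le\frac{g^2+\xi^2}{2g}-c. \tag{6.2}$$

**The weight $G_+$.** Let $G_+$ be supported where $\phi=\arccos X$ lies in $(\delta,2\delta)$, and let $\delta\to0$. On the scale $\tau\approx\delta$ the kernel is asymptotic to $(\tau^2+\phi^2)^{-\beta}$. For this weight the mean of $\tau^2$ is $\phi^2/(2\beta-3)$. Since $2\beta>3$, the region $|\tau|\gg\delta$ is negligible in the following moments. The normalization thus gives
$$\langle G_+\tau^2\rangle\to\frac1g,\qquad\langle G_+(\cosh g\tau-1)\rangle\to\frac g2,\qquad\langle G_+(1-X^2)\rangle\to\frac{2\beta-3}g.$$

For $\ell\ge1$ we have $|P_\ell(X)|\le(1+X^2)/2$. This is clear for $\ell=1$. For $\ell\ge2$ use Laplace's formula $P_\ell(X)=\mathbb E(X+i\sqrt{1-X^2}\,U)^\ell$, where $U$ is a coordinate of a uniform point of $\mathbb S^{N-2}$ and $\mathbb EU^2\le1/2$. Hence
$$\liminf_{\delta\to0}\ \inf_{\ell\ge1,\,\xi}Q^+_\ell(\xi)\ge\frac{g^2+2\beta-3}{2g}>\frac{\beta-1}g.$$

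Finally, $Q_0^+(\xi)\to(g^2+\xi^2)/(2g)$ locally uniformly. Restricting the integral to $|\tau|<\delta$ gives $Q_0^+(\xi)\ge c\min(\xi^2,\delta^{-2})$, which controls large $\xi$. Together with (6.1) and (6.2), this proves the claim for small $\delta$. ∎

**Theorem 6.4.** *Let $N\ge3$, $p=2$ and $0<s<1/2$. There are $\omega>0$ and a continuous metric $d\ge|\cdot|$ on $K=\mathbb S^{N-1}\times\mathbb S^1$ such that*
$$w(x)=\big(x/|x|,\ |x|^{i\omega}\big)$$
*is an entire minimizer. None of its tangent maps at the origin is $0$-homogeneous.*

*Proof.* **The phase.** By Lemma 6.3, for small $\omega$ there is a positive multiple $G$ of $G_0$ with
$$\langle(1+G)\sin\omega\tau\,\sinh g\tau\rangle=0.$$
The factor has a finite positive limit as $\omega\to0$. For $\zeta=|x|^{i\omega}$ it follows that
$$\int(1+G(X))(\zeta-\zeta')\,k\,dy=\lambda|x|^{-\sigma}\zeta,\qquad\lambda=\langle(1+G)(1-\cos\omega\tau)\cosh g\tau\rangle=O(\omega^2).$$
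Let $z=\zeta+v_2$ have modulus one, with $v_2$ compactly supported. Then $2\operatorname{Re}(\bar\zeta v_2)=-|v_2|^2$. For a fixed small $\omega$ we obtain

$$\iint(1+G)\big(|z-z'|^2-|\zeta-\zeta'|^2\big)k=\iint(1+G)|v_2-v_2'|^2k-2\lambda\|v_2\|^2\ge c\|v_2\|^2. \tag{6.3}$$

**The metric.** Choose a smooth $H\ge4|G|$ that vanishes on some interval $[X_1,1]$ with $X_1<1$. Put $V(X,z,z')=G(X)|z-z'|^2+H(X)\ge0$ and
$$d^2\big((u,z),(u',z')\big)=\angle(u,u')+\varepsilon\big[|z-z'|^2+V(u\cdot u',z,z')\big].$$
For three points, indexed by $1,2,3$,
$$d_{13}^2-d_{12}^2-d_{23}^2\le2\varepsilon|z_1-z_2||z_2-z_3|+\varepsilon(V_{13}-V_{23}).$$
If $V_{13}=0$, the right side is at most $2d_{12}d_{23}$. Otherwise $\angle(u_1,u_3)\ge\arccos X_1$, and by symmetry we may assume $d_{23}\ge c$. The right side is then at most $C\sqrt\varepsilon\,d_{12}\le2d_{12}d_{23}$ for small $\varepsilon$. So $d$ is a metric. A constant multiple of it dominates the Euclidean distance and has the same minimizers.

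**Minimality.** Since $\sigma<1$, the density $e_w=C|x|^{-\sigma}$ is finite and locally integrable. Let $(u,z)=(\theta+v_1,\zeta+v_2)$ be a competitor. On pairs with $X\ge X_1$ we have $V(u\cdot u',z,z')\ge0=V(X,z,z')$. On pairs with $X<X_1$, Taylor's formula gives

$$
\begin{aligned}
V(u\cdot u',z,z')-V(X,z,z')\ge{}&\partial_XV(X,\zeta,\zeta')\,(v_1\cdot\theta'+\theta\cdot v_1')\\
&-C(|v_1|+|v_1'|)(|v_1|+|v_1'|+|v_2|+|v_2'|).
\end{aligned}
$$

On this region $\int k\,dy=C|x|^{-\sigma}$. By rotational symmetry and scaling, $\int\partial_XV(X,\zeta,\zeta')\,\theta'k\,dy$ is a constant multiple of $|x|^{-\sigma}\theta$. Since $2v_1\cdot\theta=-|v_1|^2$, the linear term contributes at least $-C\|v_1\|^2$.

By Lemma 6.2 and (6.3), the energy of the competitor exceeds that of $w$ by at least
$$c\|v_1\|^2+\varepsilon\big(c\|v_2\|^2-C\|v_1\|^2-C\|v_1\|\|v_2\|\big).$$
This is nonnegative for small $\varepsilon$.

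The tangent maps at $0$ are $(x/|x|,\,z_0|x|^{i\omega})$ with $z_0\in\mathbb S^1$. None of them is $0$-homogeneous. ∎

### 6.3. Conclusion

For $N-2<sp<N$, metric double integrals have a monotonicity formula that is independent of the target and of its metric. For planar images, the geodesic distance and $p>1$, it reduces the singularities of a reconstruction to isolated points whose number is controlled by $\alpha$.

The endpoint $sp=N-2$ remains open, as does regularity up to $\partial\Omega$. Theorem 6.4 shows that the threshold $N<sp+2$ is exact when $sp<1$. We conjecture that minimizers without homogeneous tangent maps also exist whenever $1\le sp<N-2$. Lemma 6.3 holds in that range, but we have no substitute for Lemma 6.2.

## References

1. F. Almgren, E. Lieb. Singularities of energy minimizing maps from the ball to the sphere: examples, counterexamples, and bounds. *Ann. of Math.* 128 (1988).
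2. H. Brezis, Y. Li. Topology and Sobolev spaces. *J. Funct. Anal.* 183 (2001).
3. H. Brezis, P. Mironescu. Density in $W^{s,p}(\Omega;N)$. *J. Funct. Anal.* 269 (2015).
4. L. Caffarelli, J.-M. Roquejoffre, O. Savin. Nonlocal minimal surfaces. *Comm. Pure Appl. Math.* 63 (2010).
5. L. Caffarelli, L. Silvestre. An extension problem related to the fractional Laplacian. *Comm. Partial Differential Equations* 32 (2007).
6. J. Cheeger, A. Naber. Quantitative stratification and the regularity of harmonic maps and minimal currents. *Comm. Pure Appl. Math.* 66 (2013).
7. R. Ciak, M. Melching, O. Scherzer. Regularization with metric double integrals of functions with values in a set of vectors. arXiv:1805.07552.
8. J.-M. Coron, R. Gulliver. Minimizing $p$-harmonic maps into spheres. *J. Reine Angew. Math.* 401 (1989).
9. H. Federer. The singular sets of area minimizing rectifiable currents with codimension one and of area minimizing flat chains modulo two with arbitrary codimension. *Bull. Amer. Math. Soc.* 76 (1970).
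10. T. Gabard, V. Millot. Fractional multi-phase transitions and nonlocal minimal partitions. arXiv:2506.20226.
11. R. Hardt, D. Kinderlehrer, F.-H. Lin. Stable defects of minimizers of constrained variational principles. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 5 (1988).
12. R. Hardt, F.-H. Lin. Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.* 40 (1987).
13. K. Kim, S. Nowak, Y. Sire. Fine regularity of fractional harmonic maps and applications. arXiv:2602.15715.
14. H. B. Lawson, J. Simons. On stable currents and their application to global problems in real and complex geometry. *Ann. of Math.* 98 (1973).
15. S. Luckhaus. Partial Hölder continuity for minima of certain energies among maps into a Riemannian manifold. *Indiana Univ. Math. J.* 37 (1988).
16. K. Mazowiecka, A. Schikorra. Minimal $W^{s,n/s}$-harmonic maps in homotopy classes. arXiv:2006.07138.
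17. V. Millot, M. Pegon, A. Schikorra. Partial regularity for fractional harmonic maps into spheres. arXiv:1909.11466.
18. V. Millot, Y. Sire, H. Yu. Minimizing fractional harmonic maps on the real line in the supercritical regime. arXiv:1710.04754.
19. O. Savin, E. Valdinoci. Regularity of nonlocal minimal cones in dimension 2. *Calc. Var. Partial Differential Equations* 48 (2013).
20. R. Schoen, K. Uhlenbeck. A regularity theory for harmonic maps. *J. Differential Geom.* 17 (1982).
21. A. Vincent. Hölder continuity of minimizing $W^{s,p}$-harmonic maps. arXiv:2506.16442.
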